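# The Failure Probability of Sparsified SGD with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD with sparsified updates and an error memory (Mem-SGD) converges in expectation at the rate of plain SGD. We ask whether it is also as reliable as SGD, and show that with a randomized compressor it need not be.

On a smooth, strongly convex problem with bounded gradient noise, SGD with stepsizes of order $1/t$ misses a fixed accuracy after $T$ steps with probability $\exp(-\Omega(T))$. For the last iterate of Mem-SGD, the worst case over non-expansive $k$-contractions is $\exp(-\Theta(T^{1/(1+\kappa)}))$, where $\kappa$ is the condition number. We also find the exact exponent for the averaged iterate. Random-$k$ sparsification attains these exponents up to a factor of four, even with exact gradients, and its last iterate loses the exponential rate on every instance not started at the optimum.

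Finally, we show that one scalar counter, which occasionally postpones a gradient, restores the confidence bound of SGD.

## 1 Introduction

Stochastic gradient descent (SGD) is often limited by the cost of communicating its updates. Stich, Cordonnier and Jaggi [19] analyzed a variant that transmits a compressed update and keeps the remainder in a memory vector:

$$
v_t=m_t+\eta_t\nabla f_{i_t}(x_t),\qquad x_{t+1}=x_t-\operatorname{comp}(v_t),\qquad m_{t+1}=v_t-\operatorname{comp}(v_t),\tag{1}
$$

with $m_0=0$. They proved that the expected error has the same leading term as that of SGD. Their only requirement is that $\operatorname{comp}$ removes a fraction $k/d$ of the squared norm *on average*. This covers top-$k$, random-$k$, and ultra-sparsifiers that usually send nothing.

The authors point out that nothing bounds how long a coordinate waits in the memory, and their theorem shows that this is harmless in expectation. A user who runs the method once also needs to know how likely that run is to fail. For SGD this probability is exponentially small in the number of steps. Does the memory preserve this property too?

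It does not. While a coordinate waits, the same stale gradient is added to the memory repeatedly, so the iterate overshoots when the coordinate is finally sent. A sequence of long waits amplifies the error at a rate set by the largest curvature. The method then recovers at a rate set by the smallest curvature. With stepsizes of order $1/t$, bad luck during the first $T^{\Theta(1/\kappa)}$ steps is enough to spoil step $T$.

### 1.1 Related Work

Error feedback for gradient methods goes back to Seide et al. [18]. The analysis of [19] was extended to other function classes and to several workers [4, 13]. Stich and Karimireddy [20] removed the bound on the gradients, using stepsizes of order $k/(dL)$. Tight worst-case analyses have appeared recently [3]. For randomized compressors, these results control expectations. With noisy gradients, Markov's inequality turns them into a failure probability of order $1/T$ at best.

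The other probability bounds for error feedback that we know of assume a deterministic contraction or bounded gradients; see for instance [1, 12]. Either assumption excludes the effect studied here, and a strongly convex function on $\mathbb R^d$ never has bounded gradients. For uncompressed SGD, exponential confidence bounds are well known [2, 8, 16].

It is classical that random multiplicative factors create heavy tails [14], and this has been studied for SGD [7]. The two closest works concern stochastic approximation with multiplicative noise. Durmus et al. [6] show that a constant stepsize $\eta$ in general controls moments only up to order about $1/\eta$. Chen, Maguluri and Zubeldia [5] obtain Weibull-type tails for stepsizes of order $1/t$, starting from a sure polynomial bound on the iterates, and show that sub-exponential tails can fail. We borrow both the moment method (see also [10]) and the use of a sure bound.

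Those theorems do not apply to (1), where the compressor perturbs the state by an amount that is not scaled by the current stepsize. In our setting the gradient noise is bounded, exact gradient steps contract, and compression never enlarges the memory. The instability comes from their interaction.

Our remedy is related to bounded staleness in asynchronous training [9] and to repeated compression of a residual [11].

### 1.2 Contributions

Let $\kappa=L/\mu$ and $\delta=k/d$. The table gives the probability of missing a fixed accuracy after $T$ steps, with stepsizes of order $1/t$ and no averaging.

| Method | Failure probability |
|---|---|
| SGD, and Mem-SGD with top-$k$ | at most $\exp(-\Omega(T))$ |
| Mem-SGD, worst non-expansive $k$-contraction | $\exp(-\Theta(T^{1/(1+\kappa)}))$ |
| Mem-SGD with random-$k$, worst instance | at least $\exp(-O(T^{1/(1+\kappa/4)}))$ |
| Mem-SGD with random-$k$, every instance with $x_0\ne x^\star$ | at least $\exp(-O(T^{1-1/(36\kappa+1)}))$ |
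| Gated Mem-SGD (Algorithm 1) | at most $\exp(-\Omega(T))$ |

For the stepsize constant and the weighted average used in [19], the exact worst-case exponent is $3/(3+8\kappa)$.

We also prove finite-time upper and lower bounds. They show that tuning the stepsizes to a target failure probability $p$ has a price. With random-$k$ and any nonincreasing stepsizes in the standard range, Mem-SGD needs order $\frac{\kappa}{\delta}\log\frac1p$ steps as $p\to0$. In the gated method, the corresponding term is $\frac1\delta\log\frac1p$, which is optimal.

Section 2 states the results, Section 3 presents the main lemmas, and Appendix A completes the proofs.

## 2 SGD with Memory at High Confidence

### 2.1 Operators and Assumptions

Let $f=\frac1n\sum_{i=1}^n f_i$ be $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$, with minimizer $x^\star$. The indices $i_t$ are independent and uniform. We assume

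$$
\|\nabla f_i(x)-\nabla f(x)\|\le\sigma\qquad\text{for all }i\text{ and }x .
$$

This holds for the regularized logistic regression used in the experiments of [19]. We write $R=\|x_0-x^\star\|$.

**Definition 2.1.** Let $\delta=k/d\in(0,1]$. A randomized operator $\operatorname{comp}$ is a *non-expansive $k$-contraction* if, for every $v$,

$$
\mathbb E\|v-\operatorname{comp}(v)\|^2\le(1-\delta)\|v\|^2
\qquad\text{and}\qquad
\|v-\operatorname{comp}(v)\|\le\|v\|\ \text{ surely}.
$$

Each call uses fresh randomness. The *realized contraction* of a call is $\hat\delta=1-\|v-\operatorname{comp}(v)\|^2/\|v\|^2$, with $\hat\delta=1$ if $v=0$.

The first condition is the definition in [19]. The second holds for top-$k$, random-$k$ and ultra-sparsification. Any $k$-contraction acquires it if we send zero whenever it would be violated. Throughout, $\operatorname{comp}$ satisfies Definition 2.1.

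Stepsizes are deterministic, positive and nonincreasing, with

$$
\eta_0\le\frac{\delta}{500L}.\tag{2}
$$

Up to the constant, which we have not optimized, this is the condition of [20]. Put

$$
\Gamma_{s,t}=\sum_{s\le u<t}\eta_u,\qquad
\lambda_t=\exp\Big(-2\mu\eta_t+\frac{500\mu L}{\delta}\eta_t^2\Big),\qquad
\Delta_T=\frac{500\mu L}{\delta}\sum_{t<T}\eta_t^2 .
$$

The *harmonic stepsizes* are

$$
\eta_t=\frac{\gamma}{\mu a_t},\qquad a_t=a+t,\qquad \gamma>3,\qquad a\ge\frac{500\gamma\kappa}{\delta}.\tag{3}
$$

They satisfy $\Delta_T\le2\gamma$ and $0\le\mu\Gamma_{s,t}-\gamma\ln(a_t/a_s)\le1$. The theorem of [19] uses $\gamma=8$. It allows a smaller shift $a$ because it assumes a gradient bound.

We consider two outputs $\hat x_T$, each with an exponent $\nu$ that describes how fast it forgets the past:

- the last iterate $x_T$, with $\nu=\gamma$;
- the average $\bar x_T=S_T^{-1}\sum_{t<T}a_t^2x_t$ of [19], where $S_T=\sum_{t<T}a_t^2\ge T^3/3$, with $\nu=3$.

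Unless stated otherwise, $c$ and $C$ are positive constants that depend at most on $\gamma$.

### 2.2 Tail Blow-up for Delayed Updates

Take $f(x)=\frac L2\|x\|^2$, exact gradients, a constant stepsize $\eta$, and random-$k$. A coordinate stays fixed between two selections. If the wait lasts $\tau$ steps, the coordinate is then multiplied by $1-\eta L\tau$. The wait is geometric with mean $1/\delta$, so this factor is unbounded for every $\eta>0$.

For illustration, let $\eta L=\delta/2$ and $\delta\to0$. The factor tends to $1-W/2$ with $W$ standard exponential, and

$$
\mathbb E(1-W/2)^2=\tfrac12,\qquad \mathbb E(1-W/2)^6=\tfrac74 .
$$

Each selection halves the second moment and increases the sixth. In general, a wait of $3/(\eta L)$ steps doubles the error and has probability about $e^{-3\delta/(\eta L)}$. So only moments of order $O(\delta/(\eta L))$ can contract. With decreasing stepsizes, the most likely time for such a doubling is the start of the run.

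### 2.3 Convergence Results

**Theorem 2.2.** *Use the stepsizes (3) and fix $\varepsilon>0$. Let*

$$
p_T=\Pr\big(\|\hat x_T-x^\star\|>\varepsilon\big),\qquad \theta(\kappa)=\frac{\nu}{\nu+\gamma\kappa}.
$$

*The following hold as $T\to\infty$, with implied constants independent of $T$.*

1. *For every instance and every operator, $p_T\le\exp(-\Omega(T^{\theta(\kappa)}))$.*
2. *If $d\ge2$ and $\delta\le1/4$, there are an operator and a quadratic instance with $\sigma=0$ for which $p_T\ge\exp(-O(T^{\theta(\kappa)}))$.*
3. *For random-$k$ with $\delta\le1/4$, there is a quadratic instance with $\sigma=0$ for which $p_T\ge\exp(-O(T^{\theta(\kappa/4)}))$.*
4. *For random-$k$ with $1\le k<d$, every $f$ and every $x_0\ne x^\star$, the last iterate has $p_T\ge\exp(-O(T^{1-1/(36\kappa+1)}))$.*

For the last iterate, $\theta(\kappa)=1/(1+\kappa)$. This exponent does not depend on $\gamma$, on the shift, or on $\delta$.

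Part 1 follows from a finite-time bound.

**Theorem 2.3.** *Use the stepsizes (3). For all $T\ge1$ and $\ell\ge1$, with probability at least $1-2e^{-\ell}$,*

$$
\|\hat x_T-x^\star\|\le C\,\frac{\sigma}{\mu}\sqrt{\frac{\ell}{T}}
+C\Big(R+\frac{\sigma}{\sqrt{\mu L}}\Big)\Big(\frac aT\Big)^{\nu}\Big(1+\frac{C\ell}{\delta a}\Big)^{\nu+\gamma\kappa}.\tag{4}
$$

**Remark 2.4 (The shift sets a confidence level).** Without its last factor, (4) has the form of the bound for SGD. That factor is bounded when $\ell\le\delta a/\kappa$. A shift of order $\frac\kappa\delta\log\frac1p$ therefore gives the guarantee of SGD down to failure probability $p$.

The next theorem shows that the last factor is necessary. It holds for general stepsizes.

**Theorem 2.5.** *Use random-$k$ with $\delta\le1/4$. For every $R>0$ there is a quadratic instance with $\sigma=0$ such that, for all nonincreasing stepsizes satisfying (2) and all integers $0\le s\le T$,*

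$$
\Pr\Big(\|x_T-x^\star\|\ge\frac{cR}{\kappa}\exp\big(\tfrac L4\Gamma_{0,s}-\mu\Gamma_{s,T}-\Delta_T\big)\Big)\ge\frac{c}{\kappa^2}\,e^{-3\delta s-3\Delta_T}.
$$

*Here $c$ is an absolute constant.*

**Remark 2.6 (Harmonic stepsizes).** Under (3), with probability at least $c\kappa^{-2}e^{-3\delta s}$,

$$
\|x_T-x^\star\|\ge\frac{cR}{\kappa}\Big(\frac{a}{a+T}\Big)^{\gamma}\Big(1+\frac sa\Big)^{\gamma+\gamma\kappa/4}.
$$

This has the form of the second term of (4), with $\kappa/4$ in the exponent. For $a\le T\le a(2^{\kappa/4}-1)$, take $s=\lceil\frac{4a}{\kappa}\log_2(1+T/a)\rceil$. The error is then at least $cR/\kappa$ with probability at least

$$
c\kappa^{-2}(1+T/a)^{-18\delta a/\kappa}.
$$

With the usual shift $a=\Theta(\kappa/\delta)$, the failure probability thus decays only polynomially, up to a time exponential in $\kappa$.

**Remark 2.7 (Other stepsizes).** Let $\kappa\ge8$ and take $s=\lceil8T/\kappa\rceil$. Monotonicity gives $\frac L4\Gamma_{0,s}\ge2\mu\Gamma_{0,T}$. Condition (2) gives $\Delta_T\le\mu\Gamma_{0,T}\le\delta T/(500\kappa)$. Hence

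$$
\Pr\big(\|x_T-x^\star\|\ge cR/\kappa\big)\ge c\kappa^{-2}e^{-25\delta T/\kappa}.
$$

To reach this accuracy with failure probability $p$, Mem-SGD needs $T\ge\frac{\kappa}{25\delta}\ln\frac{c}{\kappa^2p}$. This holds even if the stepsizes are chosen with knowledge of $T$ and $p$.

### 2.4 Restoring the Confidence of SGD

The worker can observe the realized contraction, so it can tell when the compressor has fallen behind. Algorithm 1 records the shortfall in a scalar debt $b$. It takes no new gradient while the debt exceeds one.

> **Algorithm 1: Gated Mem-SGD**
>
> Initialize $x=x_0$, $m=0$, $b=0$, $j=0$. In each step:
>
> 1. If $b\le1$, sample $i$ and set $v\leftarrow m+\eta_j\nabla f_i(x)$, $\;j\leftarrow j+1$, $\;b\leftarrow b+\delta/4$. Otherwise set $v\leftarrow m$.
> 2. Compute $u\leftarrow\operatorname{comp}(v)$ and its realized contraction $\hat\delta$.
> 3. Set $x\leftarrow x-u$, $\;m\leftarrow v-u$, $\;b\leftarrow\max\{0,b-\hat\delta\}$.

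**Theorem 2.8.** *Assume (2). Let $x^{(N)}$ be the iterate at the end of the step that uses the $N$-th gradient. For every $\ell\ge1$, each of the following holds with probability at least $1-e^{-\ell}$.*

1. *The iterate $x^{(N)}$ is reached within $\frac32N+2\ell/\delta$ steps.*
2. *Its error satisfies*

$$
\|x^{(N)}-x^\star\|^2\le14\Big(R^2\prod_{j<N}\lambda_j+4\ell\sigma^2\sum_{j<N}\eta_j^2\prod_{j<u<N}\lambda_u\Big).
$$

*Under (3), the second bound gives $\|x^{(N)}-x^\star\|\le C\frac\sigma\mu\sqrt{\ell/N}+CR(a/N)^\gamma$.*

**Remark 2.9.** The algorithm does not depend on $\ell$. Given a deadline $T$ and the stepsizes (3), output $x^{(\lfloor T/3\rfloor)}$. For large $T$, this output is late or inaccurate with probability at most

$$
e^{-\delta T/4}+e^{-c\mu^2\varepsilon^2T/\sigma^2}.
$$

With exact gradients and the constant stepsize $\delta/(500L)$, the task of Remark 2.7 takes $O\big(\frac1\delta(\kappa\log\kappa+\log\frac1p)\big)$ steps. The term $\frac1\delta\log\frac1p$ is unavoidable for any method that updates $x$ through random-$k$, since a given coordinate is never selected with probability $(1-\delta)^T$.

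If $\hat\delta\ge\delta$ surely, the gate never closes. Theorem 2.8 therefore also covers plain SGD and plain Mem-SGD with top-$k$.

## 3 Proof Outline

From now on $x^\star=0$. As in [15, 19], we use the virtual iterate $y_t=x_t-m_t$, which satisfies $y_{t+1}=y_t-\eta_t\nabla f_{i_t}(x_t)$. We record the state just before compression:

$$
z_t=(y_t,v_{t-1}),\qquad v_{-1}=0,\qquad \Psi_t=\|z_t\|^2 .
$$

Let $\mathcal F_t$ be the history up to that moment. Non-expansiveness gives $\|x_t\|\le\sqrt2\|z_t\|$. We write $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$.

**One gradient step.** The first lemma bounds the growth of the state. It also shows that the state contracts when the memory is small.

**Lemma 3.1.** *Let $0\le w\le1$, $\eta L\le\beta\le1/3$ and $g=\nabla f(y+m)$. Put $\Psi=\|y\|^2+w\|m\|^2$ and $\Psi^+=\|y-\eta g\|^2+w\|m+\eta g\|^2$. Then*

$$
\Psi^+\le(1-2\mu\eta+6\beta\mu\eta)\Psi+\frac{5\eta L}{\beta}\|m\|^2.\tag{5}
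$$

*If $w=1$, then also $\Psi^+\le\frac{1+\eta L}{1-\eta L}\Psi$. Consequently, under (3), surely*

$$
\|z_t\|\le\big(R+\sqrt2\,\sigma/L\big)(1+2t/a)^{\gamma\kappa}.\tag{6}
$$

**Moments.** The range of moments suggested by Section 2.2 does contract, on every instance.

**Lemma 3.2.** *If $1\le q\le q_t:=\delta/(500L\eta_t)$, then*

$$
\|\Psi_{t+1}\|_{L^q}\le\lambda_t\|\Psi_t\|_{L^q}+4q\eta_t^2\sigma^2 .
$$

*The same holds conditionally on $\mathcal F_s$ for any $s\le t$.*

Under (3) we have $\prod_{s\le u<t}\lambda_u\le e^{2\gamma}(a_s/a_t)^{2\gamma}$. Unrolling the lemma gives, for $1\le q\le q_s$ and $t\ge s$,

$$
\mathbb E\big[\|z_t\|^{2q}\mid\mathcal F_s\big]^{1/(2q)}\le C\Big(\frac{a_s}{a_t}\Big)^{\gamma}\|z_s\|+C\,\frac\sigma\mu\sqrt{\frac{q}{a_t}}.\tag{7}
$$

**Proof of Theorem 2.3.** We use the sure bound first, then a low moment, and finally a high moment. Set

$$
s=\lceil500\gamma\ell/\delta\rceil,\qquad s'=\lceil\kappa s\rceil,\qquad u=s/a_s,\qquad
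B=\Big(R+\frac{\sigma}{\sqrt{\mu L}}\Big)\Big(1+\frac{2s}{a}\Big)^{\gamma\kappa}.
$$

Then $q_{s'}\ge\ell$ and $\ell/(2q_s)\le\kappa u/2$. Since $q_s/a_s\le1/\kappa$, inequalities (6) and (7) give $\|z_t\|_{L^{2q_s}}\le CB$ for all $t$. By Markov's inequality, with probability at least $1-e^{-\ell}$,

$$
Z:=\|z_{\min\{T,s'\}}\|+\frac1{s'}\sum_{t<s'}\|z_t\|\le CBe^{\kappa u/2}.
$$

Now condition on $\mathcal F_{s'}$ and use (7) from time $s'$ with $q=\ell$. We obtain

$$
\mathbb E\big[\|\hat x_T\|^{2\ell}\mid\mathcal F_{s'}\big]^{1/(2\ell)}\le C(a_{s'}/T)^\nu Z+C\frac\sigma\mu\sqrt{\ell/T}.
$$

For the last iterate this is immediate. For the average it follows from Minkowski's inequality and three estimates:

$$
\sum_{t<s'}a_t^2\|z_t\|\le a_{s'}^3Z,\qquad
\sum_{t\ge s'}a_t^2\Big(\frac{a_{s'}}{a_t}\Big)^\gamma\le Ca_{s'}^3,\qquad
\frac{\sum_{t<T}a_t^{3/2}}{S_T}\le\Big(\frac{T}{S_T}\Big)^{1/4}\le\frac{C}{\sqrt T}.
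$$

A second use of Markov's inequality costs a factor $e^{1/2}$ and probability $e^{-\ell}$.

Finally, $a_{s'}\le a_s(1+\kappa u)$, so $a_{s'}^\nu e^{\kappa u/2}\le a_s^\nu e^{2\gamma\kappa u}$. Moreover,

$$
(1+2s/a)e^{2u}\le(1+2s/a)(1+7u)\le1+16s/a .
$$

Substituting these bounds and $s\le501\gamma\ell/\delta$ proves (4). ∎

Theorem 2.2(1) follows by taking $\ell=c_1T^{\theta(\kappa)}$ with $c_1$ sufficiently small.

**Slow recovery.** The lower bounds prescribe an unlucky initial stretch and then let the method run freely. On a quadratic, an error in the direction of least curvature decays no faster than under gradient descent, up to the factor in the next lemma.

Let $f_i(x)=\frac12x^\top Hx$ for all $i$, and let $\mathbf e$ be a unit vector with $H\mathbf e=\mu\mathbf e$. Write $X_t,Y_t,M_t$ for the components of $x_t,y_t,m_t$ along $\mathbf e$. Then

$$
X_t=Y_t+M_t,\qquad Y_{t+1}=Y_t-\mu\eta_tX_t.\tag{8}
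$$

**Lemma 3.3.** *Suppose that $\mathbb E\langle\mathbf e,\operatorname{comp}(v)\rangle=\delta'\langle\mathbf e,v\rangle$ for all $v$, where $\delta'\in[\delta,1]$. Fix the first $s$ steps, and suppose that $Y_s>0$ and $|M_s|\le2\kappa Y_s$. Let bars denote conditional means. Then, for $s\le t\le T$, we have $\bar Y_t>0$ and*

$$
\big|\ln(\bar Y_t/Y_s)+\mu\Gamma_{s,t}\big|\le1+\Delta_T .
$$

*The ratio $r_t=\bar M_t/\bar Y_t$ satisfies $|r_{t+1}|\le(1-\delta/2)|r_t|+\mu\eta_t$. It stays nonnegative if $r_s\ge0$.*

**Fast growth.** It remains to construct unlucky stretches of length $s$ and probability $e^{-O(s)}$. For random-$k$, repeated overshoots of one coordinate amplify the error by $s^{\gamma\kappa/4}$ (Appendix A.3). An operator that reflects the memory attains the growth $s^{\gamma\kappa}$ allowed by (6) (Appendix A.4). Balancing this growth against the forgetting factor $(s/T)^\nu$ gives $s\asymp T^{\theta(\kappa)}$.

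## 4 Conclusion

Contraction on average gives Mem-SGD the expected error of SGD, but not its reliability. The worst-case failure probability is a stretched exponential whose exponent we have determined exactly. In particular, top-$k$ and random-$k$ receive the same guarantee in [19] but behave differently at high confidence. Tracking the realized contraction removes the difference at the cost of one scalar.

For random-$k$ itself, we have only located the worst-case exponent between $\theta(\kappa)$ and $\theta(\kappa/4)$. Its exact value remains open, as does the case of several workers with separate memories.

## References

[1] D. Alistarh, T. Hoefler, M. Johansson, S. Khirirat, N. Konstantinov, C. Renggli. The convergence of sparsified gradient methods. NeurIPS, 2018.

[2] D. Bajović, D. Jakovetić, S. Kar. Large deviations rates for stochastic gradient descent with strongly convex functions. AISTATS, 2023.

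[3] D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

[4] A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. JMLR, 2023.

[5] Z. Chen, S. T. Maguluri, M. Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. Annals of Applied Probability, 2025.

[6] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman, H.-T. Wai. Tight high probability bounds for linear stochastic approximation with fixed stepsize. NeurIPS, 2021.

[7] M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. ICML, 2021.

[8] N. Harvey, C. Liaw, S. Randhawa. Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843, 2019.

[9] Q. Ho et al. More effective distributed ML via a stale synchronous parallel parameter server. NIPS, 2013.

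[10] D. Huang, J. Niles-Weed, J. Tropp, R. Ward. Matrix concentration for products. Foundations of Computational Mathematics, 2022.

[11] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.

[12] R. Islamov, Y. As, I. Fatkhullin. Safe-EF: error feedback for nonsmooth constrained optimization. ICML, 2025.

[13] S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[14] H. Kesten. Random difference equations and renewal theory for products of random matrices. Acta Mathematica, 1973.

[15] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM Journal on Optimization, 2017.

[16] A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML, 2012.

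[17] É. Ricard, Q. Xu. A noncommutative martingale convexity inequality. Annals of Probability, 2016.

[18] F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.

[19] S. U. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018. arXiv:1809.07599.

[20] S. U. Stich, S. P. Karimireddy. The error-feedback framework: better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

# Appendix

## A Proofs

### A.1 Useful Facts

Let $g=\nabla f(x)$, and recall that $x^\star=0$. Smoothness and strong convexity give

$$
\|g\|^2\le L\langle g,x\rangle,\qquad \langle g,x\rangle\ge\mu\|x\|^2.\tag{9}
$$

The following inequality is known [10, 17]. We include its short proof.

**Lemma A.1.** *Let $A,B$ be bounded random vectors with $\mathbb E[B\mid A]=0$, and let $p\ge2$. Then*

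$$
\|A+B\|_{L^p}^2\le\|A\|_{L^p}^2+(p-1)\|B\|_{L^p}^2 .
$$

*Proof.* Let $F(u)=\mathbb E\|A+uB\|^p$. It is convex and $F'(0)=0$. The claim is trivial if $F(0)=0$, so we may assume $F>0$. Hölder's inequality gives $F''\le p(p-1)F^{1-2/p}\|B\|_{L^p}^2$. Hence

$$
(F^{2/p})''\le\tfrac2pF^{2/p-1}F''\le2(p-1)\|B\|_{L^p}^2 .
$$

Integrate twice from $0$ to $1$. ∎

We also use a consequence of (6). Under (3), surely $\|\hat x_T\|=O(T^{\gamma\kappa})$. Therefore, under any conditioning,

$$
\mathbb E\|\hat x_T\|^2\ge4\varepsilon^2\quad\Longrightarrow\quad\Pr(\|\hat x_T\|>\varepsilon)=\Omega(T^{-2\gamma\kappa}).\tag{10}
$$

### A.2 Proofs of the Lemmas

**Proof of Lemma 3.1.** Put $x=y+m$ and $\chi=\langle g,x\rangle\ge0$. By (9) and Young's inequality, for any $\beta>0$,

$$
\begin{aligned}
\Psi^+-\Psi&=-2\eta\chi+2(1+w)\eta\langle g,m\rangle+(1+w)\eta^2\|g\|^2\\
&\le-2\eta(1-\eta L)\chi+4\eta\sqrt{L\chi}\,\|m\|\\
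&\le-2\eta(1-\eta L-\beta)\chi+\frac{2\eta L}{\beta}\|m\|^2 .
\end{aligned}
$$

For $w=1$, the choice $\beta=1-\eta L$ gives $\Psi^+\le\frac{1+\eta L}{1-\eta L}\Psi$.

For $\eta L\le\beta\le1/3$, use $\chi\ge\mu\|y+m\|^2\ge\mu(1-\beta)\|y\|^2-\mu\|m\|^2/\beta$ to get

$$
\Psi^+-\Psi\le-2\mu\eta(1-3\beta)\|y\|^2+\frac{4\eta L}{\beta}\|m\|^2 .
$$

Substituting $\|y\|^2=\Psi-w\|m\|^2$ and $2\mu\le L/\beta$ proves (5).

For (6), recall that $\|m_t\|\le\|v_{t-1}\|$. The growth bound gives $\|z_{t+1}\|\le(1-\eta_tL)^{-1}\|z_t\|+\sqrt2\eta_t\sigma$. Thus $\|z_t\|+\sqrt2\sigma/L$ grows by at most a factor $(1-\eta_tL)^{-1}$ per step. Since $\gamma\kappa+1\le a/2$,

$$
\prod_{u<t}(1-\eta_uL)^{-1}\le\exp\Big(\sum_{u<t}\frac{\gamma\kappa}{a_u-\gamma\kappa}\Big)\le(1+2t/a)^{\gamma\kappa}.\qquad∎
$$

**Proof of Lemma 3.2.** Condition on $\mathcal F_t$ and write $\eta=\eta_t$. Let $\phi=\|v_{t-1}\|^2/\Psi_t$, with $\phi=0$ if $\Psi_t=0$. Compression changes $\Psi_t$ into

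$$
\Psi'=\|y_t\|^2+\|m_t\|^2=(1-\hat\delta\phi)\Psi_t ,
$$

and $\|m_t\|^2\le\phi\Psi'$. Since $\hat\delta\in[0,1]$ has mean at least $\delta$, convexity gives

$$
\mathbb E(1-\hat\delta\phi)^q\le1-\delta\big(1-(1-\phi)^q\big)\le\exp\big(-\tfrac\delta2\min\{1,q\phi\}\big).
$$

Let $\Psi^+$ be the result of an exact gradient step from $(y_t,m_t)$. By (5),

$$
\mathbb E\big[(\Psi^+)^q\mid\mathcal F_t\big]^{1/q}\le\Psi_t\exp\Big(-2\mu\eta+6\beta\mu\eta+\frac{5\eta L\phi}{\beta}-\frac\delta2\min\Big\{\frac1q,\phi\Big\}\Big),
$$

where $\beta\in[\eta L,1/3]$ may depend on $\phi$. There are two cases.

- If $\phi\le1/q$, take $\beta=10\eta L/\delta$. The last two terms cancel, leaving $-2\mu\eta+60\mu L\eta^2/\delta$.
- If $\phi>1/q$, take $\beta=1/3$. The two positive terms sum to at most $17\eta L\le\delta/(2q)$.

In both cases the exponential is at most $\lambda_t$, so $\|\Psi^+\|_{L^q}\le\lambda_t\|\Psi_t\|_{L^q}$.

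The gradient noise adds to the state a conditionally centered vector of squared norm at most $2\eta^2\sigma^2$. Lemma A.1 with $p=2q$ completes the proof. ∎

**Proof of Lemma 3.3.** Put $h_t=\mu\eta_t$. The conditional means satisfy

$$
\bar Y_{t+1}=\big(1-h_t(1+r_t)\big)\bar Y_t,\qquad
r_{t+1}=(1-\delta')\,\frac{r_t+h_t(1+r_t)}{1-h_t(1+r_t)}.
$$

If $|r_t|\le2\kappa$, then $h_t(1+|r_t|)\le3L\eta_t\le\delta/4$. So $\bar Y_{t+1}>0$, and

$$
|r_{t+1}|\le(1-\delta)\frac{(1+\delta/4)|r_t|+h_t}{1-\delta/4}\le(1-\delta/2)|r_t|+h_t\le2\kappa .
$$

This proves the claims about $r_t$ by induction; its sign is clear from the recursion.

As $h_t$ is nonincreasing, $\sum_th_t|r_t|\le\frac2\delta\big(h_s|r_s|+\sum_th_t^2\big)$, and $h_s|r_s|\le\delta/250$. Also,

$$
\big|\ln(1-h_t(1+r_t))+h_t\big|\le h_t|r_t|+h_t^2(1+r_t)^2\le2h_t|r_t|+2h_t^2 .
$$

The sum of these errors is at most $1+\frac6\delta\sum_th_t^2\le1+\Delta_T$. ∎

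### A.3 Proof of Theorem 2.5

Let $e_1,\dots,e_d$ be the standard basis, and set

$$
\mathbf e=\tfrac14e_1-\tfrac{\sqrt{15}}4e_2,\qquad H=LI-(L-\mu)\mathbf e\mathbf e^\top,\qquad x_0=Re_1 .
$$

Then $h:=H_{11}$ satisfies $\max\{\mu,\frac{15}{16}L\}\le h\le L$. Only the first two coordinates of $x_t$ and $m_t$ can be nonzero.

Call a step a *wait* if it selects neither coordinate 1 nor coordinate 2. Call it a *release* if it selects coordinate 1 but not coordinate 2. Their probabilities satisfy

$$
p_{\rm w}\ge1-2\delta\ge e^{-3\delta},\qquad p_{\rm r}\ge\delta(1-\delta)\ge\tfrac34\delta .
$$

**Swings.** A *swing* from time $t$ to time $t'$ consists of $t'-t-1$ waits followed by one release, where $h\Gamma_{t,t'}\in[4,5]$.

Suppose that $x_t=\xi e_1$ and $(m_t)_1=0$. The iterate does not move during the waits, so

$$
x_{t'}=(1-h\Gamma_{t,t'})\,\xi e_1,\qquad (m_{t'})_1=0 .
$$

For $u\in[4,5]$ we have $u-1\ge e^{0.27u}$, by convexity and a check of the endpoints. A swing therefore reverses the sign of $\xi$ and multiplies its modulus by at least $\exp(0.27h\Gamma_{t,t'})$.

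**The unlucky event.** Let $\mathcal E$ be the event that the run begins with consecutive pairs of swings, where a new pair starts at time $t$ as long as $h\Gamma_{t,s}\ge10$. The last pair ends at a stopping time $\tau\le s$ with $h\Gamma_{\tau,s}<10$. If there is no pair, $\tau=0$.

By (2), each required swing has at least $2/\delta$ admissible endpoints. We claim that from any swing endpoint $t$, the event is completed with probability at least $p_{\rm w}^{s-t}$. This follows by backward induction, because

$$
\sum_{t'}p_{\rm w}^{t'-t-1}\,p_{\rm r}\,p_{\rm w}^{s-t'}\ge\frac2\delta\cdot\frac{3\delta}4\,p_{\rm w}^{s-t-1}\ge p_{\rm w}^{s-t}.
$$

Hence $\Pr(\mathcal E)\ge e^{-3\delta s}$. On $\mathcal E$ the number of swings is even, and $0.27h\ge L/4$. So $x_\tau=\xi e_1$ with

$$
\xi\ge R\max\big\{1,\ e^{L\Gamma_{0,s}/4-3}\big\}.\tag{11}
$$

All gradients before time $\tau$ are multiples of $He_1$. Thus, for $t\le\tau$,

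$$
y_t=Re_1+\frac{(y_t)_1-R}{h}He_1,\qquad
Y_t=\frac14\Big(\big(1-\tfrac\mu h\big)R+\tfrac\mu h(y_t)_1\Big).
$$

During a swing, $(y_t)_1$ moves monotonically between its endpoint values, and $(y_\tau)_1=\xi$. Therefore

$$
X_\tau=\frac\xi4,\qquad \frac{\xi}{4\kappa}\le Y_\tau\le\frac\xi4,\qquad \max_{t\le\tau}|Y_t|\le\frac\xi4 .\tag{12}
$$

Also $\|y_\tau\|\le2\xi$ and $\|m_\tau\|\le3\xi$.

**The rest of the run.** Fix a history in $\mathcal E$ up to time $\tau$. By (12), $0\le M_\tau\le\kappa Y_\tau$. Lemma 3.3 gives

$$
\mathbb E\|x_T\|\ge\bar X_T\ge\bar Y_T\ge\frac{\xi}{4\kappa}e^{-\mu\Gamma_{\tau,T}-1-\Delta_T}.
$$

Lemma 3.1 for one step, followed by Lemma 3.2 with $q=1$, gives

$$
\mathbb E\|x_T\|^2\le C\xi^2e^{-2\mu\Gamma_{\tau,T}+\Delta_T}.
$$

By the Paley–Zygmund inequality, $\|x_T\|$ is at least half its mean with probability at least $c\kappa^{-2}e^{-3\Delta_T}$. Combine this with (11), the bound on $\Pr(\mathcal E)$, and $\mu\Gamma_{\tau,T}\le\mu\Gamma_{s,T}+10$. ∎

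### A.4 Proof of Theorem 2.2, Parts 2 and 3

In this subsection and the next, constants may depend on all fixed parameters. We first show that both examples have the following two properties, for an exponent $\rho>0$.

- **(G)** For each large $s$, there is a set of histories of total probability $e^{-O(s)}$. Each ends at a time $\tau\le s$ with $\mu\Gamma_{\tau,s}\le10$, and satisfies $B:=|X_\tau|\ge cs^\rho$ and $\max_{t\le\tau}|Y_t|\le B$.
- **(W)** Each step leaves $X_t$ unchanged with conditional probability at least $1/2$.

For random-$k$, (11) and (12) give (G) with $\rho=\gamma\kappa/4$. The waits give (W).

**The extremal operator.** Take $H=\operatorname{diag}(L,\mu,\dots,\mu)$, $\mathbf e=e_2$ and $x_0=Re_2$ with $R>0$. Define the operator through its residual:

$$
v-\operatorname{comp}(v)=
\begin{cases}
0&\text{with probability }\delta,\\
(-v_1,v_2,v_3,\dots,v_d)&\text{with probability }1-2\delta\quad\text{(reflection)},\\
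\pm(v_2,v_1,v_3,\dots,v_d)&\text{with probability }\delta/2\text{ each}\quad\text{(swap)}.
\end{cases}
$$

This is a non-expansive $k$-contraction. It satisfies the hypothesis of Lemma 3.3 with $\delta'=2\delta$, and the reflections give (W).

For (G), prescribe one positive swap, then $s-2$ reflections, then another positive swap. After the first swap, $(y_1)_1=0$ and $(m_1)_1=\mu\eta_0R$. Write $\xi_t=(x_t)_1$ for $t\ge1$, and set $\xi_0=-\xi_1$. During the reflections,

$$
\xi_{t+1}=\xi_{t-1}-2L\eta_t\xi_t,\qquad 2(m_t)_1=\xi_t-\xi_{t-1}.
$$

This is the leapfrog scheme, whose alternating mode is classically known to be unstable. Here the signs of $\xi_t$ alternate. So $A_t:=2|(m_t)_1|=|\xi_t|+|\xi_{t-1}|$ satisfies $A_{t+1}=A_t+2L\eta_t|\xi_t|$, and

$$
A_{t+2}\ge A_t+2L\eta_{t+1}A_{t+1}\ge(1+2\gamma\kappa/a_{t+1})A_t .
$$

It follows that $A_{s-1}\ge cs^{\gamma\kappa}$. Since $(m_t)_1$ and $\xi_t$ have the same sign, the last swap gives

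$$
|M_s|=|(v_{s-1})_1|\ge A_{s-1}/2 .
$$

Before that swap $|X_t|\le R$, so (8) gives $\max_{t\le s}|Y_t|=O(\log s)$. This proves (G) with $\tau=s$ and $\rho=\gamma\kappa$.

**From growth to failure.** Let $s=\lceil C_1T^{\nu/(\nu+\rho)}\rceil$, so that $s=o(T)$. Extend a history from (G) by leaving $X_t$ unchanged until time $3s$. By (W), the total probability is still $e^{-O(s)}$.

Fix such a history, and orient $\mathbf e$ so that $X_\tau=-B$. By (8), $Y_t=Y_\tau+B\mu\Gamma_{\tau,t}$ for $\tau\le t\le3s$. Since $\gamma\ln2>2$, for large $s$ we have

$$
Y_t\ge-B\quad(t\le2s),\qquad B\le Y_t\le CB\quad(2s\le t\le3s).
$$

In particular $|M_{3s}|=B+Y_{3s}\le2Y_{3s}$. Lemma 3.3 applies from time $3s$. It gives $\bar Y_t>0$ for $t\ge3s$ and, for large $T$,

$$
cB(s/T)^\gamma\le\bar Y_T\le CB(s/T)^\gamma,\qquad |r_T|\le1/2 .
$$

For the last iterate, this yields $\bar X_T\ge cB(s/T)^\gamma$.

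For the average, (8) and summation by parts give

$$
\gamma S_T\langle\mathbf e,\bar x_T\rangle=a_0^3Y_0+\sum_{t=1}^{T-1}(a_t^3-a_{t-1}^3)Y_t-a_{T-1}^3Y_T .
$$

The terms with $t\le3s$ contribute at least $B(a_{3s}^3-2a_{2s}^3)=(11+o(1))Bs^3$. The remaining terms of the sum have positive conditional means. The conditional mean of the last term is $O(BT^3(s/T)^\gamma)$, which is $o(Bs^3)$ because $\gamma>3$.

For both outputs, the conditional mean of $\langle\mathbf e,\hat x_T\rangle$ is therefore at least $cs^\rho(s/T)^\nu$. This exceeds $2\varepsilon$ when $C_1$ is large. By (10), $p_T\ge e^{-O(s)}$. The values $\rho=\gamma\kappa$ and $\rho=\gamma\kappa/4$ give Parts 2 and 3. ∎

### A.5 Proof of Theorem 2.2, Part 4

Assume without loss of generality that $(x_0)_1\ne0$. Choose times $0=t_0<t_1<t_2<\cdots$ with $\mu\Gamma_{t_j,t_{j+1}}\in[5,6]$ for $j\ge1$. The time $t_1$ is fixed below.

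We prescribe the selected coordinates up to time $\tau=t_J$. Coordinate 1 is selected exactly at the steps $t_j-1$ for $1\le j\le J$. All other steps cycle through the remaining coordinates, $k$ at a time. Each of those coordinates is then selected in every window of

$$
P=\lceil(d-1)/k\rceil+1\le3/\delta
$$

steps. This prescription has probability $\binom dk^{-\tau}$ and is independent of the indices $i_t$. All expectations below are conditional on it.

**Growth.** Put

$$
g_t=\nabla f_{i_t}(x_t),\qquad \chi_t=\mathbb E\langle g_t,x_t\rangle,\qquad \xi_j=(x_{t_j})_1,\qquad \alpha_j=\mathbb E\xi_j^2 .
$$

By (9), $\mathbb E\|g_t\|^2\le L\chi_t+\sigma^2$. Let a prime denote deletion of the first coordinate. Then $\|m'_t\|\le\sum_{t-P\le u<t}\eta_u\|g_u\|$, and

$$
2\eta_t\langle g'_t,x'_t\rangle=\|y'_t\|^2-\|y'_{t+1}\|^2+\eta_t^2\|g'_t\|^2+2\eta_t\langle g'_t,m'_t\rangle .
$$

The sum of this expression over $t<\tau$ is at most $R^2+(1+2P)\sum_{t<\tau}\eta_t^2\|g_t\|^2$. For the first coordinate,

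$$
\sum_{t_j\le t<t_{j+1}}2\eta_t(g_t)_1(x_t)_1=2\xi_j(\xi_j-\xi_{j+1})\le3\xi_j^2+\xi_{j+1}^2 .
$$

Add these bounds, take expectations, and use $(1+2P)L\eta_t\le1$. With $C_2=R^2+\frac7\delta\sigma^2\sum_{t\ge0}\eta_t^2$, we obtain

$$
\sum_{j<J}\mu\Gamma_{t_j,t_{j+1}}\alpha_j\le\sum_{t<\tau}\eta_t\chi_t\le C_2+4\sum_{j<J}\alpha_j+\alpha_J.\tag{13}
$$

The first inequality is strong convexity.

Choose $t_1$ so that $\mu\Gamma_{0,t_1}\ge5+C_2/\alpha_0$. Then (13) gives $\alpha_J\ge\sum_{j<J}\alpha_j$ for every $J\ge1$. Hence

$$
\alpha_J\ge2^{J-1}\alpha_0\ge c\,\tau^{\gamma/9},\qquad \sum_{t<\tau}\eta_t\chi_t\le C_2+5\alpha_J .
$$

Since $(m_\tau)_1=0$, we have $\mathbb E\|y_\tau\|^2\ge\alpha_J$ and

$$
\mathbb E\|m_\tau\|^2\le P\sum_{\tau-P\le u<\tau}\eta_u^2(L\chi_u+\sigma^2)=o(\alpha_J).
$$

**Recovery.** After time $\tau$ the selections are random. Put $G_t=\eta_tL(\|y_t\|_{L^2}+\|m_t\|_{L^2})+\eta_t\sigma$. Minkowski's inequality gives

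$$
\|y_{t+1}\|_{L^2}\ge\|y_t\|_{L^2}-G_t,\qquad \|m_{t+1}\|_{L^2}\le(1-\delta/2)\|m_t\|_{L^2}+G_t .
$$

As $4\eta_tL\le\delta/2$, the quantity $U_t=\|y_t\|_{L^2}-\|m_t\|_{L^2}+\sigma/L$ satisfies $U_{t+1}\ge(1-2\eta_tL)U_t$. So, for large $\tau\le T$,

$$
\|x_T\|_{L^2}\ge U_T-\sigma/L\ge c\,\tau^{\gamma/18}(\tau/T)^{2\gamma\kappa}-\sigma/L .
$$

The ratios $t_{J+1}/t_J$ are bounded for $J\ge1$. We can therefore choose $\tau=O(T^{36\kappa/(36\kappa+1)})$ so that the right side exceeds $2\varepsilon$. By (10), $p_T\ge e^{-O(\tau)}$. ∎

### A.6 Proof of Theorem 2.8

**Number of steps.** Call a step *idle* if it begins with $b>1$. An idle step reduces the debt by exactly $\hat\delta$. The total debt created up to the $N$-th gradient is at most $N\delta/4$. So the realized contractions of the idle steps before that gradient sum to at most $N\delta/4$.

Whether a step is idle is known in advance, and $\mathbb E2^{-\hat\delta}\le1-\delta/2\le e^{-\delta/2}$. Hence the running product of $e^{\delta/2}2^{-\hat\delta}$ over idle steps is a nonnegative supermartingale. By Ville's inequality, it stays below $e^\ell$ with probability at least $1-e^{-\ell}$.

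On this event, the number $I$ of idle steps satisfies $\delta I/2\le\ell+(N\delta/4)\ln2$. Thus $I\le N/2+2\ell/\delta$, which proves Part 1. In particular, every gradient is reached almost surely.

**Error.** Let $y=x-m$, $w=e^{-b}$ and $\Phi=\|y\|^2+w\|m\|^2$. Since $0\le b\le5/4$, we have $\|x\|^2\le(1+e^{5/4})\Phi\le5\Phi$.

A compression leaves $y$ unchanged, multiplies the squared norm of the memory by $1-\hat\delta$, and multiplies $w$ by at most $e^{\hat\delta}$. So it never increases $\Phi$.

Taking a gradient replaces $w$ by $w'=we^{-\delta/4}$, and $w-w'\ge w'\delta/4\ge\delta/15$. Apply (5) with weight $w'$ and $\beta=80\eta_jL/\delta$. After an exact gradient step, the potential is at most

$$
\Lambda\big(\|y\|^2+w'\|m\|^2\big)+\frac{\delta}{16}\|m\|^2,\qquad
\Lambda=1-2\mu\eta_j+\frac{480\mu L}{\delta}\eta_j^2\in[0.99,\lambda_j].
$$

Since $\Lambda(w-w')\ge\delta/16$, this is at most $\lambda_j\Phi$. The bound holds surely.

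The gradient noise adds a conditionally centered vector of squared norm at most $2\eta_j^2\sigma^2$ to $(y,\sqrt{w'}\,v)$. Let $\Phi^{(j)}$ be the potential at the end of the step that uses the $j$-th gradient, with $\Phi^{(0)}=R^2$. Lemma A.1 gives

$$
\|\Phi^{(j+1)}\|_{L^q}\le\lambda_j\|\Phi^{(j)}\|_{L^q}+4q\eta_j^2\sigma^2\qquad\text{for every }q\ge1 .
$$

This is the recursion of Lemma 3.2 without the restriction on $q$. Unroll it with $q=\ell$ and apply Markov's inequality. Since $5e\le14$, Part 2 follows. ∎
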